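# The Price of Early Exits in Personalized Federated Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning of early-exit networks asks one shared backbone to serve every client at every depth. Liu et al. identify two conflicts in this task, one across clients and one across depths, and mitigate them with X-FED. We ask how much of the conflict no training method can remove. We use population squared loss, personalized linear exits that read all features computed so far, and one unit of cost per feature. Suppose the clients' feature second-moment matrices lie between $\Sigma$ and $\kappa\Sigma$. Let $\rho(\kappa)$ be the worst-case factor by which one backbone must increase the cost in order to match the best single-exit personalized model at every budget. Classical arguments give $\rho(1)=1$ and $\rho(\kappa)\le4$. We prove that, uniformly over $\kappa>1$,

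$$\frac{\rho(\kappa)-1}{4-\rho(\kappa)}=\Theta(\sqrt\kappa-1).$$

The price is therefore $1+\Theta(\kappa-1)$ under mild heterogeneity and $4-\Theta(\kappa^{-1/2})$ under severe heterogeneity. The upper bounds are existence results for any finite-dimensional feature space. The lower bounds use linear features and Gaussian clients, and they apply to every training method.

## 1 Introduction

Personalized federated learning (PFL) often trains a common backbone and a separate head for each client [2]. Early-exit networks attach heads at several depths, so inference can stop when the budget runs out [4, 5]. Liu, Zhou, Fang and Tong [1] combine the two in a setting they call PFL-EE. They attribute its difficulty to the interaction between client heterogeneity and interference among exits. Their method, X-FED, improves accuracy at every exit by scheduling and distilling the exits.

How far can such improvements go? A natural target is the frontier traced by training an optimal single-exit PFL model separately for each budget. An early-exit network faces one additional constraint: its shallow backbone must be a prefix of its deep backbone. Any cost of this constraint survives better distillation, better schedules and more data.

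Existing arguments cover two extremes. If all clients measure error in the same inner product, the singular value decomposition (SVD) is optimal at all ranks simultaneously, and early exits are free. Without any assumption, concatenating optimal models of sizes $1,2,4,\ldots$ costs a factor of four [11, 12]. Neither argument says whether slight heterogeneity already forces a large overhead, or whether bounded heterogeneity ever permits a factor below four.

In this paper we determine the transition for least squares with linear exits. We allow no increase in the loss and measure the extra features needed. Our contributions are as follows.

- **Mild heterogeneity.** A look-ahead ordering of features has overhead $1+O(\kappa-1)$ at all budgets. An instance with two budgets shows that this is tight.
- **Severe heterogeneity.** Doubling can be improved to $4-\Omega(\kappa^{-1/2})$ by using partially computed blocks and steering the block boundaries.
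- **A matching obstruction.** There are Gaussian clients on which every backbone of linear features has overhead $4-O(\kappa^{-1/2})$. This holds although all features have the same cost and may be combined freely.

## 2 Related Work

**Personalized Federated Learning.** Shared linear representations with personal least-squares heads are a standard model for analyzing PFL [2]. Comparability of task covariances is a standard heterogeneity assumption in representation learning [3]. These works fix one representation size. The analysis in [1] concerns convergence and the distillation loss, and does not compare the exits with separately optimized models.

**Nested Representations.** Nested dropout [6], Matryoshka representations [7] and nested low-rank decompositions [17] train one model whose prefixes are all usable. With a single inner product, nested objectives recover ordered singular subspaces [6, 8, 9]. Srebro and Jaakkola [10] observed that weighted low-rank approximation loses this incremental structure. We quantify the loss in extra rank when each column has its own quadratic norm.

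**Anytime Prediction.** The constant four comes from online bidding [11]. The closest work is by Hu et al. [12], who obtain it for anytime linear prediction. Their lower bound uses a fixed dictionary of indivisible features with growing costs. In our model the indivisibility has to come from heterogeneity, which is why the answer depends on $\kappa$. The last step of our lower bound is the classical bidding recurrence.

Extra rank is also known to compensate for conditioning at a single budget [13, 14]. Lemma 2 uses the gradient-step comparison from that literature, and our look-ahead step resembles subspace iteration [15]. To our knowledge, neither rate in Theorem 1 was previously known.

## 3 Problem Statement

**Personalized Federated Learning (PFL).** Let $\mathcal H$ be a finite-dimensional linear space of candidate features, which are real functions of the input. Client $i$ has weight $p_i>0$ and input distribution $D_i$. Up to an additive constant, its squared loss for $u\in\mathcal H$ is $\|u-y_i\|_i^2$, where $y_i\in\mathcal H$ and $\|u\|_i^2=\mathbb E_{D_i}u(x)^2$. Multiple outputs can be treated as separate clients. With optimal personal heads, features spanning $V$ have loss

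$$L(V)=\sum_i p_i\min_{u\in V}\|u-y_i\|_i^2 .$$

The single-exit frontier is $\mathrm{OPT}(k)=\min_{\dim V\le k}L(V)$.

**Heterogeneity.** An instance has heterogeneity at most $\kappa$ if some Euclidean norm on $\mathcal H$ satisfies

$$\|u\|^2\le\|u\|_i^2\le\kappa\|u\|^2\qquad\text{for all }i,u.$$

For linear features this says $\Sigma\preceq\Sigma_i\preceq\kappa\Sigma$. It also holds if all clients have densities in $[a,\kappa a]$ relative to one distribution. The targets $y_i$ are unrestricted.

**Personalized Early Exits (PFL-EE).** A backbone is a list $\phi_1,\phi_2,\ldots\in\mathcal H$. An exit at depth $d$ costs $d$ and reads $V_d=\operatorname{span}(\phi_1,\ldots,\phi_d)$, as in densely connected architectures [5]. The backbone has *overhead* $\rho$ if

$$L(V_{\lceil\rho k\rceil})\le\mathrm{OPT}(k)\qquad\text{for all }k\ge1. \tag{1}$$

The *price* $\rho(\kappa)$ is the infimum of the $\rho\ge1$ for which every instance of heterogeneity at most $\kappa$ admits such a backbone. It is nondecreasing in $\kappa$.

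**Matrix Form.** Let $Y$ have columns $\sqrt{p_i}\,y_i$. Then $L(V)$ is the minimum of

$$f(X)=\|X-Y\|_A^2=\langle X-Y,A(X-Y)\rangle$$

over matrices with columns in $V$. Here $A$ applies each client's quadratic form to its column, so $I\preceq A\preceq\kappa I$. Let $X_s$ minimize $f$ over rank at most $s$.

We write $\|\cdot\|$ for the Frobenius norm, $P_V$ for the orthogonal projection onto $V$, and $Q_V=I-P_V$. The symbol $C$ denotes an absolute constant that may change between occurrences.

**Scope.** We study which backbones exist, using population losses and the worst case over budgets. We do not claim an efficient federated protocol. The model does not cover cross-entropy or input-dependent exit policies, so it does not bound the measured savings in [1]. Constants are not optimized.

## 4 Method

### 4.1 Overview

**Theorem 1.** *In the model of Sec. 3, there are absolute constants $c,C>0$ such that, for every $\kappa>1$,*

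$$c(\sqrt\kappa-1)\le\frac{\rho(\kappa)-1}{4-\rho(\kappa)}\le C(\sqrt\kappa-1).$$

*The lower bound holds already for linear features and finitely many Gaussian clients.*

**Principles.** When $\kappa$ is close to one, each budget is nearly an SVD problem, but the matrix changes with the budget. We choose shallow features that remain useful under this change. When $\kappa$ is large, optimal models at different budgets can be almost unrelated. We then concatenate them and use each block shortly before it is complete.

### 4.2 Look-Ahead Feature Ordering

Put $\delta=1-1/\kappa$ and rescale so that $\kappa^{-1}I\preceq A\preceq I$. Define the gradient-step targets

$$Z_s=X_s+A(Y-X_s),\qquad Z^{(j)}=Z_{2^{j+2}}.$$

Choose $h$ with $2^h\le1/\delta<2^{h+1}$. Block $j\ge0$ fills the integer depths in $(2^{j-1},2^j]$. Let $W_{j-1}$ be the span of the earlier blocks, with $W_{-1}=0$. Block $j$ is built in two steps.

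1. Take the leading right singular vectors $v_1,v_2,\ldots$ of $Q_{W_{j-1}}Z^{(j)}$, one for each depth in the block.
2. Append the features $Z^{(j+h)}v_1,Z^{(j+h)}v_2,\ldots$ in this order.

Thus the current budget decides which combinations of clients to serve. A budget about $1/\delta$ times larger supplies the features that serve them.

**Proposition 1.** *If $0<\delta<1/800$, this backbone has overhead $1/(1-800\delta)$.*

The proof is in Appendix A.1.

### 4.3 Doubling with Partial Blocks

Suppose the backbone contains an optimal model of size $b$, and the next block is an optimal model of size about $2b$. Omit a fraction $\gamma$ of that block. A suitable personal head still obtains a fraction of order $1/(1+\kappa\gamma)$ of the block's improvement. For $\gamma$ of order $\kappa^{-1/2}$, this typically suffices for budgets up to $(1+\gamma)b$.

The argument can fail if $\mathrm{OPT}$ drops sharply just after $b$. We therefore steer the block boundaries so that they seldom precede such drops.

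**Proposition 2.** *There is an absolute $c>0$ such that $\rho(\kappa)\le4-c/\sqrt\kappa$ for all $\kappa\ge1$.*

The proof is in Appendix A.2.

## 5 Hard Instances

### 5.1 Setup

The following lemma turns a family of matrices into Gaussian clients. For a subspace $\mathcal V\subseteq\mathbb R^p\otimes\mathbb R^N$, define the normalized partial trace

$$(\bar P_{\mathcal V})_{ab}=\frac1N\sum_{s=1}^N(P_{\mathcal V})_{(a,s),(b,s)}.$$

It satisfies $0\preceq\bar P_{\mathcal V}\preceq I$, increases with $\mathcal V$, and has trace $\dim\mathcal V/N$.

**Lemma 1.** *Let $Z_0\in\mathbb R^{p\times q}$, and let $M$ be a linear map from a Euclidean space to $\mathbb R^{p\times q}$ with $\|Mc\|^2\le(\kappa-1)|c|^2$. Define*

$$\ell(P)=\min_c\ \langle Z_0+Mc,(I-P)(Z_0+Mc)\rangle+|c|^2 .$$

*For every $\varepsilon>0$ and all large $N$, there is a finite Gaussian instance with linear features on $\mathbb R^p\otimes\mathbb R^N$ and heterogeneity at most $\kappa$ such that:*

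- *(a) $L(V\otimes\mathbb R^N)=\ell(P_V)$ for every $V\subseteq\mathbb R^p$;*
- *(b) $|L(\mathcal V)-\ell(\bar P_{\mathcal V})|\le\varepsilon$ for every $\mathcal V$;*
- *(c) the targets span $\operatorname{col}(Z_0)\otimes\mathbb R^N$.*

The proof is in Appendix A.3.

### 5.2 Mild Heterogeneity

In the first instance, a deep model fits all clients exactly. The best shallow model tilts its features out of the deep model's span. A backbone must pay either for this tilt or for doing without it.

**Proposition 3.** *For $1<\kappa\le2$, we have $\rho(\kappa)\ge1+(\kappa-1)/12$. Two budgets suffice to force this bound.*

The proof is in Appendix A.4.

### 5.3 Severe Heterogeneity

In the second instance, a family of good feature spaces rotates steadily as the budget grows. Spaces whose dimensions differ by one percent are orthogonal. A backbone that follows the rotation keeps replacing its features, while a backbone that jumps must bid on its next budget.

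**Proposition 4.** *There is an absolute $C$ such that $\rho(\kappa)\ge4-C/\sqrt\kappa$ for all $\kappa\ge1$.*

The proof is in Appendix A.5.

### 5.4 Putting It Together

Propositions 1 and 3, monotonicity and $\rho\le4$ give $\rho(\kappa)-1=\Theta(\min\{1,\kappa-1\})$. Propositions 2 and 4 give $4-\rho(\kappa)=\Theta(\kappa^{-1/2})$. Since $\sqrt\kappa\,\min\{1,\kappa-1\}=\Theta(\sqrt\kappa-1)$, Theorem 1 follows. ∎

## 6 Conclusion

For least squares with linear exits and unit feature costs, the two conflicts of PFL-EE have a precise joint cost. There is no overhead with one budget or with a common feature covariance. With both conflicts present, the worst-case overhead leaves one linearly in $\kappa-1$ and approaches four at rate $\kappa^{-1/2}$. Our lower bounds use many clients and linear features. It remains open whether the same rates hold for a fixed number of clients, or when all functions of the input are allowed as features.

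## A Appendix

Auxiliary notation is local to each subsection. We use the Eckart–Young theorem, interlacing of singular values, and Mirsky's inequalities [16]. The latter state that the ordered singular values are 1-Lipschitz from the Frobenius norm to $\ell_2$, and from the nuclear norm $\|\cdot\|_*$ to $\ell_1$.

### A.1 Proof of Proposition 1

Pad $Y$ with zero columns if more right singular vectors are needed. For real $\lambda,r\ge0$, put

$$H_\lambda(B)=\sum_i\min\{\sigma_i(B)^2,\lambda\},\qquad T_r(B)=\sup_{\lambda\ge0}\,[H_\lambda(B)-\lambda r].$$

Then $T_r(B)$ is the piecewise linear interpolation of $\sum_{i>r}\sigma_i(B)^2$. It is convex and nonincreasing in $r$.

**Lemma 2.** *Let $R=A(Y-X_s)$, $g_s=f(X_s)-\|R\|^2$ and $\tau_s=\sigma_{s+1}(Z_s)$. Then:*

- *(a) $L(V)\le g_s+\|Q_VZ_s\|^2$ for every $V$;*
- *(b) $\|Z_t-Z_s\|\le3\delta\tau_s\sqrt t$ for $t>s$;*
- *(c) $\mathrm{OPT}(k)\ge g_s+T_{k+3\delta s}(Z_s)$ for $k\le s/2$.*

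*Proof.* Since $A\preceq I$, we have $f(X)\le g_s+\|X-Z_s\|^2$, with equality at $X_s$. This gives (a). It also shows that $X_s$ is a best rank-$s$ approximation of $Z_s$. Hence $X_s$ is a truncated SVD of $Z_s$, the matrix $R$ is its tail, and $\|R\|_{\rm op}=\tau_s$.

Strong convexity gives

$$f(X)\ge f(X_s)-2\langle R,X-X_s\rangle+\kappa^{-1}\|X-X_s\|^2. \tag{2}$$

Take $X=X_t$. Since $f(X_t)\le f(X_s)$ and $X_t-X_s$ has rank at most $2t$, we get $\|X_t-X_s\|\le2\kappa\tau_s\sqrt{2t}$. Now (b) follows from $Z_t-Z_s=(I-A)(X_t-X_s)$.

For (c), the right side of (2) equals $f(X_s)+\kappa^{-1}(\|X-X_s-\kappa R\|^2-\kappa^2\|R\|^2)$. The $k$ largest squared singular values of $X_s+\kappa R$ sum to at most $\sum_{i\le k}\sigma_i(Z_s)^2+k(\kappa^2-1)\tau_s^2$. With $\Gamma=T_k(Z_s)-T_s(Z_s)$, this gives

$$\mathrm{OPT}(k)\ge g_s+T_k(Z_s)-\delta\Gamma-3\delta k\tau_s^2 .$$

Since $\Gamma\ge(s-k)\tau_s^2$, the subtracted terms total at most $3\delta s\,\Gamma/(s-k)$. By convexity this is at most $T_k(Z_s)-T_{k+3\delta s}(Z_s)$. ∎

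The next lemma separates two errors. An error in the matrix that selects the right vectors costs rank at first order. An error in the matrix that supplies the features enters only quadratically.

**Lemma 3.** *Let $\Pi$ project onto $b$ leading right singular vectors of $B$, and put $\tau=\sigma_b(B)$. Suppose $\|B'-B\|\le\varepsilon\tau\sqrt b$. For any $B''$, let $U=\operatorname{col}(B''\Pi)$. Then, for all $r\ge0$,*

$$T_r(Q_UB')\le T_{r+(1-10\varepsilon)_+b}(B')+3\|B''-B'\|^2 .$$

*Proof.* Write $F=B'-B$, $\varphi=\|B''-B'\|$ and $\Pi^\perp=I-\Pi$. We have $\|Q_UB'\Pi\|\le\varphi$. The cases $\tau=0$ and $\varepsilon\ge1/10$ are immediate, and by continuity we may assume $\varepsilon>0$.

We use three properties of $H_\lambda$. It does not increase under left multiplication by a contraction. It is $2\sqrt\lambda$-Lipschitz in nuclear norm. It also equals $\min_{G}(\|\cdot-\,G\|^2+\lambda\operatorname{rank}G)$.

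Let $U_0=\operatorname{col}(B\Pi)$, and let $U_1\supseteq\operatorname{col}(B'\Pi)$ have dimension $b$. Decompose $B'=B_1+B_2+B_3$, where

$$B_1=B'\Pi,\qquad B_2=P_{U_1}B'\Pi^\perp,\qquad B_3=Q_{U_1}B'\Pi^\perp.$$

Equality of dimensions gives $\|P_{U_1}Q_{U_0}\|=\|Q_{U_1}P_{U_0}\|\le\|F\|/\tau$. Since $\|B\Pi^\perp\|_{\rm op}\le\tau$, it follows that $\|B_2\|\le2\|F\|$.

Put $\lambda_0=(1+\varepsilon)\tau^2$. First let $\lambda\le\lambda_0$ and $\theta=\sqrt{\lambda/\lambda_0}$. Apply the contraction $\theta P_{U_1}+Q_{U_1}$ to $B'$, remove $\theta B_2$, and replace $\theta B_1$ by $\theta B\Pi$. Both perturbations have rank at most $b$, so

$$H_\lambda(B')\ge H_\lambda(B_3)+H_\lambda(\theta B\Pi)-6\varepsilon\lambda b\ge H_\lambda(B_3)+(1-7\varepsilon)\lambda b. \tag{3}$$

At most $4\varepsilon^2b$ of the first $b$ singular values of $B_1$ are below $\tau/2$. Splitting $U_1$ accordingly gives $B_2=B_1K+E$, with $\|K\|\le4\varepsilon\sqrt b$ and $\operatorname{rank}E\le4\varepsilon^2b$. Therefore

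$$\begin{aligned}H_\lambda(Q_UB')&\le\varphi^2+H_\lambda(Q_UB_3+Q_UB_1K+Q_UE)\\&\le\varphi^2+H_\lambda(B_3)+8\varepsilon\varphi\sqrt{\lambda b}+4\varepsilon^2\lambda b\\&\le H_\lambda(B_3)+2\varphi^2+20\varepsilon^2\lambda b .\end{aligned}$$

Together with (3), this gives

$$H_\lambda(Q_UB')\le H_\lambda(B')-(1-9\varepsilon)\lambda b+2\varphi^2. \tag{4}$$

For $\lambda>\lambda_0$, put $G=Q_UB'$ and observe that

$$GG^\top\preceq\lambda_0I+G\Pi G^\top+(1+1/\varepsilon)\,Q_UF\Pi^\perp F^\top Q_U.$$

The last two terms have total trace at most $\varphi^2+\varepsilon\lambda_0b$. Hence $H_\lambda(G)\le H_{\lambda_0}(G)+\varphi^2+\varepsilon\lambda_0b$.

In both cases, (4) at $\lambda'=\min\{\lambda,\lambda_0\}$ yields

$$H_\lambda(G)-\lambda r\le H_{\lambda'}(B')-\lambda'\big(r+(1-10\varepsilon)b\big)+3\varphi^2.$$

Take the supremum over $\lambda$. ∎

*Proof of Proposition 1.* Let $d=\lceil k/(1-800\delta)\rceil$, and choose $J$ with $2^{J-1}<d\le2^J$. Write $Z=Z^{(J)}$ and $\tau^{(j)}=\tau_{2^{j+2}}$. By Lemma 2(b),

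$$\|Z^{(j')}-Z^{(j)}\|\le6\delta\,\tau^{(j)}2^{j'/2}\qquad(j'>j).$$

Starting from $\|Q_{V_d}Z\|^2=T_0(Q_{V_d}Z)$, remove the blocks in reverse order. For each block $j\ge J-h$, apply Lemma 3 with

$$B=Q_{W_{j-1}}Z^{(j)},\qquad B'=Q_{W_{j-1}}Z,\qquad B''=Q_{W_{j-1}}Z^{(j+h)}.$$

For block $J$ we use only its part up to depth $d$, and there $\varepsilon=0$. For $j<J$, interlacing gives $\sigma_b(B)\ge\tau^{(j)}$, so the rank loss $10\varepsilon b$ can be taken to be at most $60\delta\,2^{(J+j)/2}$. These losses sum to at most $145\delta2^J$.

The blocks with $j<J-h$ have total length at most $\delta2^J$. We drop them, since removing a projection cannot decrease $T_r$.

The additive errors sum to at most

$$108\,\delta^2(\tau^{(J)})^2\sum_{j\le J}2^{j+h}\le216\,\delta2^J(\tau^{(J)})^2.$$

On $[0,2^{J+2}]$, the slope of $T_r(Z)$ is at most $-(\tau^{(J)})^2$. Thus

$$\|Q_{V_d}Z\|^2\le T_{d-362\delta2^J}(Z)\le T_{k+12\delta2^J}(Z),$$

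where we used $2^J<2d$ and $k\le(1-800\delta)d$. Lemma 2(a) and (c), with $s=2^{J+2}$, give $L(V_d)\le\mathrm{OPT}(k)$. ∎

### A.2 Proof of Proposition 2

By monotonicity we may assume $\kappa$ is large. Normalize $I\preceq A\preceq\kappa I$, and round real arguments of $\mathrm{OPT}$ and real subscripts of $X$ down. Set

$$\eta=10^{-5},\qquad 96\kappa\gamma^2=\eta/1800,\qquad\omega=3\gamma\kappa.$$

Then $\gamma\le\eta$, $\omega\ge1$ and $3\gamma\sqrt\kappa\le1/4$.

For $\alpha\in\{0,3\eta\}$, define the window $\mathcal W_\alpha(x)=[xe^\alpha,xe^{\alpha+\eta}]$. Call $b\in\mathcal W_\alpha(x)$ *good* if the following holds for every $K\in\mathcal W_\alpha(2x)$. One can delete at least $\gamma b$ of the $\lfloor K\rfloor$ SVD terms of $X_K$, counting zero terms, so that the remaining terms and $X_b$ span a space of loss at most $\mathrm{OPT}(e^\gamma b)$.

A window is *usable* if all its points are good outside an exceptional set of logarithmic measure at most $\eta/1800$.

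**Lemma 4.** *For $x\ge1/\gamma$, at least one of $\mathcal W_{3\eta}(x)$ and $\mathcal W_0(2x)$ is usable.*

*Proof.* Write $o(u)=\mathrm{OPT}(xe^u)$. For a fixed $\alpha$, put

$$\mu(u)=o(u)-o(\alpha+\ln2),\qquad\mu_0=\mu(\alpha+2\eta).$$

We claim that $\mathcal W_\alpha(x)$ is usable under either of these conditions:

- (i) $\alpha=0$ and $\mu(0)\le2\mu_0$;
- (ii) $\alpha=3\eta$ and $o(5\eta)-o(\ln4)\le2\mu_0$.

If (i) fails at $2x$, then $o(\ln2+2\eta)-o(\ln4)<o(\ln2)-o(\ln2+2\eta)$. Adding $o(5\eta)-o(\ln2+2\eta)$ to both sides shows that (ii) holds at $x$. So the claim implies the lemma.

To prove the claim, fix $b=xe^u$ and $K$, and let $k=xe^{5\eta}$. Let $\bar X$ consist of the SVD terms of $X_K$ after the first $\lfloor k\rfloor$. There are at least $0.8b$ such terms. Let $E$ be the sum of a uniformly random subset of $\lceil\gamma b\rceil$ of them. Each term is chosen with probability $q\le3\gamma$.

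Put $D=X_K-X_b$. Eckart–Young gives $\|\bar X\|\le\|D\|\le\|D\|_A$. Optimality of $X_K$ within its column space gives $f(X_K-E)=f(X_K)+\|E\|_A^2$. For $s\in[0,1]$, expanding the quadratic shows that $\mathbb E f((1-s)X_b+s(X_K-E))$ equals

$$(1-s)f(X_b)+sf(X_K)+s^2\,\mathbb E\|E\|_A^2-s(1-s)\big(\|D\|_A^2-2q\langle D,\bar X\rangle_A\big).$$

Here $\mathbb E\|E\|_A^2\le\omega\|\bar X\|^2$ and $2q\langle D,\bar X\rangle_A\le\|D\|_A^2/2$. Some choice of $E$ therefore has loss exceeding $o(\alpha+\ln2)$ by at most

$$(1-s)\mu(u)+\|\bar X\|^2\big(\omega s^2-s(1-s)/2\big). \tag{5}$$

Under (i), take $s=1/(1+2\omega)$, which makes the second term vanish.

Under (ii), the midpoint of $X_k$ and $X_K$ has rank at most $4x$. Hence

$$\|\bar X\|^2\le\|X_K-X_k\|^2\le4\big(o(5\eta)-o(\ln4)\big)\le8\mu_0.$$

Take $s=\min\{1,\mu(u)/(16\omega\mu_0)\}$, or $s=1$ if $\mu_0=0$.

If $\mu_0=0$, then (5) vanishes in both cases and all points are good. Otherwise, in both cases, (5) is at most

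$$\left(\frac1{\mu(u)}+\frac1{32\omega\mu_0}\right)^{-1}.$$

Thus $b$ is good unless $1/\mu(u+\gamma)-1/\mu(u)>1/(32\omega\mu_0)$. The function $1/\mu$ is nondecreasing and at most $1/\mu_0$ on $[\alpha,\alpha+2\eta]$. The integral of this difference over $[\alpha,\alpha+\eta]$ is therefore at most $\gamma/\mu_0$. The exceptional set has measure at most $32\omega\gamma=\eta/1800$. ∎

**Moves.** For an integer $m$, set

$$W=\frac{\eta}{100m},\qquad a_1=\frac{25W}{m},\qquad a_0=\frac{W}{1200m}.$$

Take the least multiple $m\ge27$ of three with $8a_1\le\gamma$. Then $a_0=\Theta(\kappa^{-1/2})$ and $3(32W)^2\le a_0$. We construct a backbone with overhead $\rho=4-a_0$.

A *state* $(b,v)$ is a list of at most $S=(2-2v)b$ features whose span contains $\operatorname{col}(X_b)$ and which already meets (1) for all $k\le b$. We will always have $|v|\le30W$.

A move chooses $a\in\{a_0,a_1\}$ and $v'\le v+a$. It then appends the features of $X_K$, where $K=2be^{v'+2a}$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

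$$\frac{S+K}{K}\le2-v-v'-2a+a_0\le2-2v',$$

$$\frac{S+K}{b}\le4+2(v'-v)+4a+a_0 .$$

Two kinds of move therefore lead to a state $(K,v')$.

- If $v'\le v-3a$, then $S+K\le\rho b$, so the full block is ready in time.
- Suppose $b$ is good, $K$ lies in the next window, $a=a_1$ and $v'=v+a_1$. Then $S+K\le(\rho+\gamma)b$. Put the deleted terms last. The partial block ends by depth $\rho b$ and serves all $k\le e^\gamma b$. The full block ends by depth $\rho e^\gamma b$ and serves the remaining $k\le K$.

**Starting.** Use ordinary doubling up to a power of two $b\in[1/\gamma,2/\gamma]$. Each $2\le k\le b$ is served by depth $4k-5\le\rho k$, and $k=1$ is served at depth one. This gives a state $(b,0)$.

It remains to show that every state $(b,0)$ leads to another with at least twice the budget.

**Spreading.** Make $m'=400m$ moves with $a=a_0$ and $v'=v-3a_0$. Decrease $v'$ by an additional $w_1\ge0$ at the first move and $w_2\ge0$ at the last. The final state satisfies

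$$v=-W-w_1-w_2,\qquad\ln b=\text{const}-(m'-1)w_1+v.$$

For each $v\in[-4W,-3W]$, every $w_1\in[0,2W]$ is available. Since $(2m'-3)W\ge4\eta$, there is an $x$ for which all states in the rectangle

$$\ln(b/x)\in[0,4\eta],\qquad v\in[-4W,-3W]$$

are reachable.

**Recovering.** By Lemma 4, for some $\alpha$, at least $(m-1)/2$ of the windows $\mathcal W_\alpha(2^tx)$ with $0\le t<m$ are usable. Mark $m/3$ of these times.

Start at a uniformly random point of the rectangle for which $\ln(b/x)$ lies in the middle third of $[\alpha,\alpha+\eta]$. This region has area $\eta W/3$. Make $m$ moves as follows.

- At an unmarked time, use $a=a_0$ and $v'=v-3a_0$.
- At a marked time, use $a=a_1$. Set $v'=v-3a_1$ if $b$ is exceptional, and $v'=v+a_1$ otherwise.

Throughout, $|v|\le30W$. The coordinate $u=\ln(b/(2^tx))$ drifts by at most $32Wm<\eta/3$, so every boundary lies in its window and all moves are valid.

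Each move first shifts $v$ by a function of $u$, then shifts $u$ by a function of $v$. It is therefore an area-preserving bijection of the plane. At each marked time, the probability that $b$ is exceptional is at most

$$\frac{(\eta/1800)\cdot60W}{\eta W/3}=\frac1{10}.$$

Some starting point is thus exceptional at no more than a tenth of the marked times. Its final state has

$$v\ge-4W+(0.9-0.3)\,a_1m/3-3a_0m\ge0.$$

This is also a state with $v=0$. Repeat until $b\ge\dim\mathcal H$. ∎

### A.3 Proof of Lemma 1

For an $N\times q$ matrix with orthonormal columns $\xi_1,\ldots,\xi_q$, define the isometry $JZ=\sum_lZe_l\otimes\xi_l$. The corresponding client has centered Gaussian inputs with covariance $(I+JMM^*J^*)^{-1}$ and target $JZ_0$. This covariance lies between $\kappa^{-1}I$ and $I$. The client's best loss on $\mathcal V$ is

$$\min_c\ \|Q_{\mathcal V}J(Z_0+Mc)\|^2+|c|^2. \tag{6}$$

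This proves (a) for every choice of clients.

Choose the frame uniformly at random. Each entry of $J^*Q_{\mathcal V}J$ has the form $\xi_l^\top B\xi_{l'}$ with $\|B\|_{\rm op}\le1$. It has mean $\mathbf 1_{l=l'}\operatorname{tr}(B)/N$ and variance $O(1/N)$. The minimizers in (6) and in the definition of $\ell$ satisfy $|c|\le\|Z_0\|$. Hence the expectation of (6) tends to $\ell(\bar P_{\mathcal V})$, uniformly in $\mathcal V$.

Expression (6) is continuous in the frame, uniformly in $\mathcal V$. A sufficiently fine finite discretization of the uniform distribution therefore gives (b).

Finally, changing the sign of one $\xi_l$ shows that all possible targets together span $\operatorname{col}(Z_0)\otimes\mathbb R^N$. Adding finitely many clients of tiny weight gives (c). ∎

### A.4 Proof of Proposition 3

Put $\beta=1/(\kappa-1)\ge1$, $n=\lceil4\beta\rceil$ and $\rho=1+1/(12\beta)$. Apply Lemma 1 with a scalar parameter and

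$$Z(c)=Z_0+Mc=(1-c)\begin{pmatrix}I_n\\0\end{pmatrix}+c\sqrt n\,e_{n+1}e_1^\top,\qquad|c|^2=2\beta nc^2.$$

Then $\mathrm{OPT}(nN)=0$. Taking $V$ to be the span of the first column of $Z(c)$ gives

$$\mathrm{OPT}(N)\le\min_c\big[(n-1)(1-c)^2+2\beta nc^2\big]=\left(\frac1{n-1}+\frac1{2\beta n}\right)^{-1}. \tag{7}$$

Suppose a backbone has overhead $\rho$. Its span $\mathcal V'$ at depth $\lceil\rho nN\rceil$ has zero loss, so it contains $\operatorname{col}(Z_0)\otimes\mathbb R^N$. Since $(\rho-1)n\le5/12$, it has at most $N/2$ further dimensions for large $N$, all inside $e_{n+1}\otimes\mathbb R^N$.

Consequently, at most $N/2$ squared singular values of $P_{\mathcal V'}(Z(c)\otimes I_N)$ equal $(1-c)^2+nc^2$, and the others equal $(1-c)^2$. The span $\mathcal V\subseteq\mathcal V'$ at depth $\lceil\rho N\rceil$ therefore satisfies

$$\langle Z(c),\bar P_{\mathcal V}Z(c)\rangle=\tfrac1N\|P_{\mathcal V}(Z(c)\otimes I_N)\|^2\le(\rho+1/N)(1-c)^2+nc^2/2.$$

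By Lemma 1(b), up to an error that we can make arbitrarily small,

$$L(\mathcal V)\ge\left(\frac1{n-\rho}+\frac1{(2\beta+1/2)n}\right)^{-1}.$$

This strictly exceeds (7), because

$$\frac{\rho-1}{(n-\rho)(n-1)}\le\frac1{24\beta^2n}<\frac1{2\beta(4\beta+1)n}.$$

This contradicts (1). ∎

### A.5 Proof of Proposition 4

**Construction.** Let $w$ be a large integer, and let $n$ be a multiple of $w$, sufficiently large in terms of $w$. Put

$$\lambda=1+\frac1{1000w},\qquad K_t=(1000w)^n\lambda^t.$$

There are $K_n$ *slots*. Slot $e$ has a birth time $t_e\in\{1,\ldots,n\}$, and exactly $K_t$ slots are born by time $t$. For $t\ge2$, the number born at time $t$ is $m_t=K_{t-1}/(1000w)$.

Each slot has its own coordinates, indexed by the integers in $(-2w,n+w)$. For *zones* $j=0,\ldots,n/w$, define

$$z_t=w^{-1/2}\mathbf 1_{(t-w,t]},\qquad\omega_j(t)=(1-|t/w-j|)_+,\qquad I_j=((j-2)w,(j+1)w).$$

The functions $\omega_j$ sum to one on $[1,n]$.

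For $c\in\mathbb R^n$, extend $c$ by zero and put $\mu_t=c_t-c_{t+1}$. Let $Z(c)$ have one column for each pair $(e,j)$, lying in slot $e$ and equal to

$$v_{e,j}=\sum_{t\ge t_e}\mu_t\,\omega_j(t)\,z_t .$$

This vector is supported on $I_j$. Write $v_j$ for the same sum over all $t\ge1$. Note that $Z(\mathbf 1_{[1,t]})$ has rank $K_t$.

Put $\|c\|_K^2=\sum_ec_{t_e}^2$. Summation by parts in each coordinate gives

$$\|v_{e,j}\|^2\le C\Big(c_{t_e}^2\,\omega_j(t_e)^2+\frac1w\sum_{|t-jw|\le w}c_t^2\Big).$$

Only slots born before $(j+1)w$ contribute to zone $j$. Summing therefore gives

$$\|Z(c)\|^2\le C_0\|c\|_K^2. \tag{8}$$

Let $Y$ have column $(e,j)$ equal to $w^{-1/2}\mathbf 1_{I_j}$ in slot $e$. Then $\|Y\|_{\rm op}\le3$ and $\langle Y,Z(c)\rangle=\sum_ec_{t_e}$.

Apply Lemma 1 with $Z_0=Z(\mathbf 1)+Y/w^2$, $M=Z$ and $|c|=\|c\|_K/w$. By (8), the heterogeneity is at most $1+C_0w^2$. It thus suffices to show that every backbone has overhead at least $4-C/w$.

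Shifting $c$ by $\mathbf 1$ and expanding gives $w^2\ell(P)=\text{const}-G(P)$, where

$$G(P)=\max_c\Big[2\langle PY,Z(c)\rangle-w^2\mathcal E(c)-\|c\|_K^2\Big]+\frac{\langle Y,PY\rangle}{w^2},$$

$$\mathcal E(c)=\sum_j\mathcal E_j(c),\qquad\mathcal E_j(c)=\sum_e\langle v_{e,j},(I-P)v_{e,j}\rangle.$$

The projection onto $\operatorname{col}Z(\mathbf 1_{[1,t]})$ has $G\ge K_t$.

Suppose a backbone has overhead $\rho\le4$. Let $P_D$ be its normalized partial trace at depth $D$. Taking $\varepsilon=w^{-2}$ in Lemma 1, we get $G(P_D)\ge K_t-1$ whenever $D\ge\rho K_tN$. Hence

$$\operatorname{tr}P_D\le D/N\le\rho(1+C/w)\,G(P_D)\qquad(5K_0\le D/N\le K_n). \tag{9}$$

**Proof Outline.** We show that progress requires covering a new zone, which uses about one dimension for every slot already born. Progress near a zone that is already covered costs at least four dimensions per unit of $G$. These facts reduce (9) to online bidding.

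Say that $P$ *covers* zone $j$ if some $c$ has $\|v_j\|=1$ and $\mathcal E_j(c)\le K_{jw}/w$. This property is preserved when $P$ increases.

**Lemma 5.** *Suppose $P$ covers no zone beyond $J\ge1$, and put $\tau=(J+1)w$. Then $\|c_{\ge\tau}\|_K^2\le Cw\,\mathcal E(c)$ for every $c$. Moreover, the maximizer $c$ in $G(P)$ satisfies*

$$G(P)\le2\sum_{t_e<\tau}c_{t_e}-\|c\|_K^2-\frac{w^2}2\mathcal E(c)+\frac{C(\operatorname{tr}P+K_\tau)}w. \tag{10}$$

*In particular, $G(P)\le K_\tau+C(\operatorname{tr}P+K_\tau)/w$.*

*Proof.* For $s\ge\tau$, coordinate $s$ of $\sum_{j>J}v_j$ is $w^{-1/2}(c_s-c_{s+w})$. At most three zones contribute to it. Since these zones are not covered,

$$\sum_{s\ge\tau}m_s(c_s-c_{s+w})^2\le C\sum_{j>J}K_{jw}\|v_j\|^2\le Cw\,\mathcal E(c).$$

Shifting by $w$ contracts the weighted norm on $s\ge\tau$ by a factor $\lambda^{-w/2}\le1.001^{-1/2}$. The triangle inequality gives the first claim.

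By (8), $\langle PY,Z(c_{\ge\tau})\rangle\le C\sqrt{\operatorname{tr}P}\,\|c_{\ge\tau}\|_K$. The matrix $Z(c_{<\tau})$ has at most $\sum_{j\le J+1}K_{(j+1)w}\le CK_\tau$ nonzero columns. Each column of $Y$ has squared norm at most three, so

$$|\langle Y,(I-P)Z(c_{<\tau})\rangle|\le C\sqrt{K_\tau}\big(\sqrt{\mathcal E(c)}+\|c_{\ge\tau}\|_K\big).$$

Combining these bounds,

$$\langle PY,Z(c)\rangle\le\sum_{t_e<\tau}c_{t_e}+C\sqrt{(\operatorname{tr}P+K_\tau)\,w\,\mathcal E(c)}.$$

The arithmetic–geometric mean inequality and $\langle Y,PY\rangle\le9\operatorname{tr}P$ give (10). The last claim uses $2x-x^2\le1$. ∎

The *usage* of $P$ on an interval $I$ is the sum of its diagonal entries over coordinates in $I$, across all slots. Usage increases with $P$, and usages on disjoint intervals sum to at most $\operatorname{tr}P$. Within one slot, the usage on $I$ is at least $\sum\langle v,Pv\rangle$ for any orthonormal vectors $v$ supported there.

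**Lemma 6.** *Suppose $P$ covers zone $j\ge5$. Put $\tau=(j+5)w$ and $I'=((j-3)w,(j+6)w)$. There is $b\in[K_{(j-1)w},K_{(j+1)w}]$ with the following properties.*

- *(a) The usage of $P$ on $I_j$ is at least $(1-C/w)b$.*
- *(b) Suppose $P\preceq P'\preceq I$, the matrix $P'$ covers no zone beyond $j+4$, $\operatorname{tr}P'\le5K_\tau$, and $G(P')\ge0$. If $U'$ is the usage of $P'$ on $I'$, then*

$$G(P')\le b+(U'-b)/4+Cb/w.$$

*Proof.* Let $c$ witness that $P$ covers $j$. For a small absolute constant $\epsilon$ chosen below, put

$$\mathcal N=\{e:\|v_{e,j}\|\ge\epsilon\},\qquad b=|\mathcal N|.$$

This set contains every slot born by $(j-1)w$ and none born after $(j+1)w$. Each $e\in\mathcal N$ has usage at least $1-\epsilon^{-2}\langle v_{e,j},(I-P)v_{e,j}\rangle$ on $I_j$. Summing proves (a), even when only slots in $\mathcal N$ are counted.

For (b), write $K=K_\tau$, so $b\le K\le1.01b$. Let $c'$ be the maximizer for $P'$, with differences $\mu'$ and error $\mathcal E'$. From (10) and $G(P')\ge0$,

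$$\|c'\|_K^2+w^2\mathcal E'\le CK.$$

Put $\Omega=\sum_{i=j-1}^{j+5}\omega_i$ and $v'_e=\sum_{t\ge t_e}\mu'_t\Omega(t)z_t$. These vectors are supported on $I'$ and are sums of seven columns of $Z(c')$. Thus

$$\sum_e\langle v'_e,(I-P')v'_e\rangle\le7\mathcal E'. \tag{11}$$

Call a slot *old* if it is born by $(j-2)w$. In all old slots, $v'_e$ is the same vector $v'$. By (8), $\|v'\|\le C_1$ for an absolute $C_1\geq1$ that does not depend on $\epsilon$. Set $\epsilon=1/(96C_1)$.

Define

$$a_s=\sum_{t\ge s}\mu_t\omega_j(t),\qquad a'_s=\sum_{t\ge s}\mu'_t\Omega(t).$$

Summing the coordinates of $v_{e,j}$ and $v'_e$ gives

$$|a_{t_e}|\le3\|v_{e,j}\|,\qquad|a'_{t_e}|\le3\|v'_e\|. \tag{12}$$

For $(j-1)w<s<\tau$, summation by parts gives $c'_s=a'_s+\bar c$, where $\bar c$ is the average of $c'$ on $(\tau,\tau+w]$. Lemma 5 gives $K\bar c^2\le Cw\mathcal E'$.

In (10), a slot born before $\tau$ contributes $2c'_{t_e}-(c'_{t_e})^2\le1$. The slots in $\mathcal N$ contribute at most $b$. Split the others into three groups.

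1. Let $\mathcal N'$ be those with $|a'_{t_e}|>1/16$. They contribute at most $|\mathcal N'|$.
2. Each remaining slot with $P'$-usage above $1/2$ on $I'$ contributes at most $2|\bar c|+1/8$. This is at most $2|\bar c|$ plus a quarter of its usage.
3. For the rest, $\|v'_e\|^2\le2\langle v'_e,(I-P')v'_e\rangle$. By (11) and (12), they contribute at most $2K|\bar c|+C\sqrt{K\mathcal E'}$ in total.

The term $-w^2\mathcal E'/2$ in (10) absorbs $K|\bar c|$ and $\sqrt{K\mathcal E'}$ at a cost of $CK/w$. Slots outside $\mathcal N$ have total usage at most $U'-b+CK/w$. Therefore

$$G(P')\le b+(U'-b)/4+|\mathcal N'|+CK/w.$$

This proves (b) unless $|\mathcal N'|>C_2K/w$, where $C_2$ is a large absolute constant.

In that remaining case, we show that the old slots need a second dimension. Put

$$\theta=\langle v',v_j\rangle,\qquad v''=v'-\theta v_j,\qquad a''=a'-\theta a.$$

By (12) and the choice of $\epsilon$, we have $|a''_{t_e}|\ge1/32$ on $\mathcal N'$. Coordinate $s$ of $v''$ is $w^{-1/2}(a''_s-a''_{s+w})$, and $a''$ vanishes from $(j+6)w$ on. Telescoping at most seven terms gives

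$$|\mathcal N'|\le\frac{CK}{w}\sum_{(j-1)w<s<\tau}(a''_s)^2\le CK\|v''\|^2.$$

The vectors $v_j$ and $v''$ are orthogonal. Summed over the old slots, the quadratic form of $I-P'$ on each of them is at most $CK/w$. Hence

$$U'\ge2K_{(j-2)w}-\frac{CK}w-\frac{CK^2}{w|\mathcal N'|}\ge1.5\,b$$

for large $C_2$ and $w$. Lemma 5 gives $G(P')\le1.01b+Cb/w$, so (b) holds again. ∎

*Proof of Proposition 4.* Let $D_1=100K_0N$, and let $j_1$ be the last zone covered at that depth. By (9) and Lemma 5, this zone exists and $j_1\ge5$.

Given $j_i$, let $D_{i+1}$ be the first depth at which some zone $j\ge j_i+5$ is covered. Let $j_{i+1}$ be the last zone covered then. Let $b_i$ be given by Lemma 6 at $(D_i,j_i)$, and put $S_i=b_1+\cdots+b_i$.

Equation (9) and Lemma 5 give $D_{i+1}/N\le4.02K_{(j_i+5)w}$. The intervals $I_{j_i}$ are disjoint, so Lemma 6(a) yields

$$S_{i+1}\le4.1\,b_i.$$

In particular, the $b_i$ grow at most geometrically. Any prescribed number of steps fits within the range of (9) once $n$ is large. Also $b_{i+1}\ge b_i$, so $x_i=S_i/b_i$ lies in $[1,4.1]$.

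If $j_{i+1}\le j_i+7$, then $b_{i+1}\le1.01b_i$. In this case

$$x_{i+1}\ge1+x_i/1.01\ge1.2\,x_i.$$

Otherwise, apply Lemma 6(b) to $P'=P_{D_{i+1}-1}$. Its interval $I'$ is disjoint from $I_{j_{i+1}}$ and from every $I_{j_l}$ with $l<i$. Counting usage and then applying (9),

$$(1-C/w)(S_{i-1}+b_{i+1})+U'\le D_{i+1}/N\le\rho b_i+(U'-b_i)+Cb_i/w.$$

The last inequality uses $\rho\le4$ and $-Cb_i/w\le U'-b_i\le Cb_i$. Cancelling $U'$ gives $S_{i+1}\le\rho'b_i$, where $\rho'=\rho+C/w$. Since $x_ib_i=(x_{i+1}-1)b_{i+1}$, we obtain

$$x_i\le\rho'\,\frac{x_{i+1}-1}{x_{i+1}}\le\frac{\rho'}4\,x_{i+1}.$$

If $\rho'\le4-1/w$, then $x_i$ grows by a factor of at least $1+1/(4w)$ at every step. It exceeds $4.1$ after $O(w)$ steps, a contradiction. Thus $\rho\ge4-C/w$.

Take $w=\lfloor\sqrt{(\kappa-1)/C_0}\rfloor$ for large $\kappa$. Enlarging $C$ covers bounded $\kappa$. ∎
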